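\documentclass[notitlepage,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\la}{\lambda}
\newcommand{\La}{\Lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\To}{\Rightarrow}
\newcommand{\w}{\wedge}
\newcommand{\be}{\mathbf{e}}

\begin{document}

\title{Diffusion limits for serve-the-longest-queue with equal buffers
and non-arithmetic renewal arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the multiclass many-server queue with exponential service times and equal finite
buffers, scheduled by serve-the-longest-queue, in the Halfin-Whitt regime. Atar and Saha showed,
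using a deterministic arrival pattern, that diffusion limits may fail to exist, and asked
whether this can happen for renewal arrivals with densities. We show that it cannot.
For any number of classes and independent renewal arrivals with fixed, non-arithmetic
inter-renewal laws of finite variance, the limit exists and is an obliquely reflected diffusion.
Its direction of reflection, however, is not determined even by {\it all} the moments of the
inter-renewal laws. The directions that arise in this way correspond exactly to the
strictly positive probability vectors. If the renewal assumption is dropped,
every probability vector arises, for every choice of the first and second order data.
\end{abstract}

\section{Introduction}\label{sec1}

This paper concerns a many-server queue with $N$ customer classes and finite buffers of equal
size, under the serve-the-longest-queue (SLQ) policy in the Halfin-Whitt regime \cite{HW}.
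SLQ keeps the queue lengths equal at the diffusion scale, so at this scale all buffers fill up
together. The direction in which the limit process reflects is set by the shares of the classes
in the overflow, and these shares depend on differences between queue lengths that the diffusion
scale does not see.

The issue does not arise for infinite buffers, where limits under closely related policies were
obtained by Gurvich and Whitt \cite{GW}. Nor does it arise when one buffer, say $k$,
is asymptotically smaller than the others. For that case, Atar and Saha
\cite[Proposition 4.3]{AS1} proved convergence to a diffusion reflected in the direction $-\be_k$.
The closest work to ours is their note \cite{AS2} on equal buffers. Its Theorem 1 shows, for $N=2$
and a particular choice of the first and second order data, that each of the directions $-\be_1$
and $-\be_2$ can be produced by deterministic arrival patterns that depend on the scaling
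parameter. Consequently a limit need not exist. Problem 1 of \cite{AS2} asks whether existence
can also fail for accelerated independent renewal processes whose inter-renewal laws have
densities. We know of no later work on this question.

We answer it, and determine which constant directions are possible, for every $N\ge2$.
Theorem \ref{th1} states that the limit exists whenever the inter-renewal laws are non-arithmetic
and have finite variance. The reflection is in a direction $-\pi$, where $\pi$ is a probability
vector. Theorem \ref{th2} states that $\pi$ is strictly positive, so that the limits found in
\cite{AS2} never occur for such arrivals. It also states that any compact set of strictly positive
probability vectors can be realized by densities that have all their moments in common.
Theorem \ref{th3} allows arrivals that are not renewal, and extends the conclusion of
\cite[Theorem 1]{AS2} to all $N$, all data and all probability vectors.

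The proofs work with the vacancies in the buffers, which evolve as a critically loaded
join-the-shortest-queue system whose unused services are the losses. This duality is known
\cite{SCT}. Heavy traffic results for that system, going back to \cite{FS}, describe its queue
lengths, whereas we need the division of unused service among its servers. We obtain it by
subadditivity, restarting the system each time the net input has gained a fixed amount.
Subadditivity for monotone queueing networks is familiar from the saturation rule of Baccelli
and Foss \cite{BF}. Here it gives only an upper bound on the share of each class, but the bounds
are shown to sum to one and to be stable under perturbation of the rates.

Section \ref{sec2} presents the model and the results. Section \ref{sec3} proves a law of large
numbers for the losses, Section \ref{sec4} proves Theorem \ref{th1}, and Section \ref{sec5} proves
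Theorems \ref{th2} and \ref{th3}.

\medskip

Our notation is as follows. In $\R^N$, $\{\be_i\}$ is the standard basis, $1=\sum_i\be_i$,
$|x|$ is the $\ell_1$ norm, and inequalities are coordinatewise. Let
$\Delta=\{p\in\R_+^N:|p|=1\}$. For a path $f$, put $f(s,t]=f(t)-f(s)$ and
$\|f\|_T=\sup_{t\le T}|f(t)|$. The symbol $\To$ stands for convergence in distribution, in the
$J_1$ topology in the case of processes. A sequence is $C$-tight if it is tight and all its limit
points have continuous paths. An $(m,A)$-BM is a Brownian motion from zero with drift $m$ and
covariance $A$. The symbols $O_P$ and $o_P$ denote orders of magnitude in probability.

\section{Limit results in the Halfin-Whitt regime}\label{sec2}

The model is that of \cite{AS2}. The $n$th system has $n$ identical servers and $N\ge2$ buffers,
one for each class, all of size $\beta^n=\lfloor\beta n^{1/2}\rfloor$, where $\beta>0$.
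An arriving customer enters service if a server is free. Otherwise it joins its buffer, or is
lost if that buffer is full. Simultaneous arrivals are handled one at a time, in the order of the
class index. A server that completes a job takes a customer, if there is any, from a longest
queue, with ties broken uniformly at random. Class-$i$ service times are exponential with rate
$\mu^n_i$, and class-$i$ arrivals are counted by $E^n_i$. We assume that
\[
\mu^n_i=\mu_i+n^{-1/2}\hat\mu_i+o(n^{-1/2}),\qquad
\la^n_i=n\la_i+n^{1/2}\hat\la_i+o(n^{1/2}),\qquad \sum_i\rho_i=1,
\]
where $\la_i,\mu_i>0$ and $\rho_i=\la_i/\mu_i$, and that for some $\sigma_i\ge0$,
\begin{equation}\label{clt}
\hat E^n_i(t):=n^{-1/2}(E^n_i(t)-\la^n_it)
\quad\text{converges in distribution to a $(0,\la_i\sigma_i^2)$-BM.}
\end{equation}
The $N$ arrival processes, the service times, the tie breaks and the initial condition are
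independent.

Let $Q^n_i$ and $\Psi^n_i$ be the numbers of class-$i$ customers in the buffer and in service,
let $X^n=Q^n+\Psi^n$, and let $R^n_i$ count the class-$i$ losses. Set
\[
\hat X^n=n^{-1/2}(X^n-n\rho),\qquad \hat Q^n=n^{-1/2}Q^n,\qquad \hat R^n=n^{-1/2}R^n.
\]
We assume that $Q^n(0)=0$ and $\hat X^n(0)\To X_0$. The {\it first and second order data} are
the constants $(\la_i,\mu_i,\hat\la_i,\hat\mu_i,\sigma_i^2)$ and the law of $X_0$.

Let $W$ be a BM, independent of $X_0$, with drift $\hat m=(\hat\la_i-\rho_i\hat\mu_i)_i$ and
covariance ${\rm diag}(\la_i(1+\sigma_i^2))$. Let $b_i(x)=-\mu_i(x_i-N^{-1}(1\cdot x)^+)$.
For $p\in\Delta$, consider the equation
\begin{equation}\label{sde}
X=Z-pL,\qquad Z=X_0+W+\int_0^\cdot b(X(s))ds,\qquad L(t)=\sup_{s\le t}(1\cdot Z(s)-N\beta)^+.
\end{equation}
It describes a diffusion in $\{x:1\cdot x\le N\beta\}$, reflected in the direction $-p$.
Both $b$ and the map $Z\mapsto L$ are Lipschitz. By Picard iteration and Gronwall's lemma,
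\eqref{sde} has a unique solution $(X^p,L^p)$, which in the norm $\|\cdot\|_T$ is Lipschitz in
$X_0+W$ and continuous in $p$.

Different vectors $p$ give different laws. Indeed, condition on an event $\{|X_0|\le r\}$ of
positive probability. The mean of $X(1)-X(0)-\int_0^1b(X(s))ds$ is then $\hat m-p\,\EE L(1)$.
Here $\EE L(1)$ is finite by Gronwall's lemma, and positive because $W$ is nondegenerate.
Since $|p|=1$, this mean determines $p$.

We say that the systems {\it converge with direction $p$} if
\[
(\hat X^n,\hat Q^n,\hat R^n)\To\big(X^p,\;N^{-1}(1\cdot X^p)^+1,\;pL^p\big).
\]

Let $\calP$ be the set of laws on $[0,\infty)$ that have mean one and are non-arithmetic, that is,
not concentrated on $d\Z$ for any $d>0$. It carries the topology of weak convergence, and it
contains all laws on $[0,\infty)$ with mean one that have a density. Renewal processes may be
delayed: the first renewal occurs at a positive, finite time that is independent of the later
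inter-renewal times.

\begin{theorem}\label{th1}
Let $E_1,\ldots,E_N$ be independent renewal processes with inter-renewal laws $F_i\in\calP$
of finite variances $\sigma_i^2$, and let $E^n_i(t)=E_i(\la^n_it)$. Then the systems converge with
a direction $\pi(F)\in\Delta$ that depends only on $F=(F_1,\ldots,F_N)$ and
$(\la_1,\ldots,\la_N)$.
\end{theorem}

The vector $\pi(F)$ is defined in Proposition \ref{prop1}, for every $F\in\calP^N$.
Theorem \ref{th1} gives a negative answer to \cite[Problem 1]{AS2}. (The acceleration factor is
printed there as $\mu^n_i$. We read it as $\la^n_i$, as \eqref{clt} requires.)
The other phenomenon found in \cite{AS2}, that the data do not determine the limit, does persist
for renewal arrivals.

\begin{theorem}\label{th2}
Fix $N\ge2$ and $\la_1,\ldots,\la_N>0$.
\begin{itemize}
\item[(i)] The map $\pi:\calP^N\to\Delta$ is continuous, and $\pi_i(F)>0$ for all $i$ and $F$.
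\item[(ii)] For every $\eps>0$ there are finite numbers $m_1=1,m_2,m_3,\ldots$ with the following
property. For every $p\in\Delta$ with $\min_ip_i\ge\eps$ there are laws $F_1,\ldots,F_N\in\calP$,
all having densities, such that $\pi(F)=p$ and $\int y^rF_i(dy)=m_r$ for all $i$ and all $r\ge1$.
\end{itemize}
\end{theorem}

Thus the directions occurring in Theorem \ref{th1} are exactly the strictly positive elements of
$\Delta$. Moreover, by alternating between two choices in (ii), existence of the limit can fail
for renewal arrivals whose densities depend on $n$, even if none of their moments does.

\begin{theorem}\label{th3}
For every $N\ge2$, every choice of the first and second order data as above, and every
$p\in\Delta$, there are independent arrival processes $E^n_i$ satisfying \eqref{clt} for which the
systems converge with direction $p$. In particular, for every choice of the data there are
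independent arrival processes satisfying \eqref{clt} for which $\hat X^n$ does not converge.
\end{theorem}

The arrivals constructed for Theorem \ref{th3} are random, unlike those of \cite{AS2}.
Our results leave one case of renewal arrivals undecided.

\begin{problem}
Determine when the limit exists if some of the inter-renewal laws are arithmetic.
\end{problem}

\section{A law of large numbers for the losses}\label{sec3}

\subsection*{The vacancy process}

Let $E_1,\ldots,E_N$ and $S$ be right-continuous counting paths starting from zero. The jumps of
$S$, called {\it services}, have size one and do not coincide with arrivals. Each service carries
a ranking of the classes. For $v\in\Z_+^N$, define the vacancies $V^v$ and the losses $R^v$ by
$V^v(0)=v$, $R^v(0)=0$ and the following rules. A class-$i$ arrival lowers $V^v_i$ by one if
$V^v_i>0$, and otherwise raises $R^v_i$ by one. A service raises the smallest coordinate of $V^v$
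by one, with ties resolved by the ranking. We omit the superscript when $v=0$. Put
\[
Y=\sum_iE_i-S,\qquad G(t)=\max_j\sup_{0\le s\le u\le t}(Y-E_j)(s,u].
\]
Then
\begin{equation}\label{bal}
|R^v(t)|=Y(t)+|V^v(t)|-|v|.
\end{equation}
Let $H(m)\in\Z_+^N$ count, by class, the first $m$ losses of $R$, or all of them if there are
fewer than $m$.

Part (a) of the next lemma is an instance of the principle that maps preserving order and mass
are $\ell_1$ contractions \cite{CT}.

\begin{lemma}\label{lem1}
(a) If $v\le v'$ then, after each individual event, $V^v\le V^{v'}$, $R^{v'}\le R^v$ and
$|R^v-R^{v'}|\le|v'-v|$.

(b) There is a constant $C_N$, depending only on $N$, such that
\[
|R^v(t)|\le\Big(\sup_{s\le t}Y(s)-|v|\Big)^++C_N(1+G(t)).
\]
\end{lemma}

\begin{proof}
(a) Arrivals preserve the order. Suppose that a service raises coordinate $i$ of $x$ and
coordinate $j\ne i$ of $x'\ge x$. The order can fail only if $x_i=x'_i$. In that case
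$x'_j\le x'_i=x_i\le x_j\le x'_j$, so all four numbers are equal, and the ranking would have to
prefer each of $i,j$ to the other. Hence the order is preserved, and every loss of the second
system is a loss of the first. The last claim now follows from \eqref{bal}.

(b) We use induction on $N\ge1$. We may assume that there is a loss by time $t$. Let $u\le t$ be
the time of the last one, so that some coordinate of $V^v(u)$ is zero. If $V^v(u)=0$, as is always
the case for $N=1$, the claim follows from \eqref{bal}. Otherwise, choose $j$ such that $V^v_j(u)$
is maximal.

Suppose first that $V^v_j$ is raised during $(0,u]$, for the last time at $s$. Then
$V^v_i(s)\ge V^v_j(u)-1$ for all $i$, and all services in $(s,u]$ go to classes other than $j$.
Therefore
\[
(N-2)V^v_j(u)\ge\sum_{i\ne j}V^v_i(u)\ge(N-1)(V^v_j(u)-1)-G(t).
\]
This gives $|V^v(u)|\le N(N-1+G(t))$, and \eqref{bal} applies.

If $V^v_j$ is not raised during $(0,u]$, it is positive throughout this interval, so class $j$ has
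no losses. The other coordinates form a system with $N-1$ classes and the same services, whose
functions $Y$ and $G$ are both at most $G(t)$. The induction hypothesis completes the proof.
\end{proof}

Part (a) has two consequences that we use repeatedly. The losses over $(s,t]$ are bounded,
coordinatewise, by those of the system restarted from zero at time $s$. Also, deleting one arrival
changes $R(t)$ by at most one in norm.

\subsection*{Random inputs}

Let $\La=\sum_i\la_i$, $\gamma=N^{-1}\min_i\la_i$ and $0\le\eta\le(\gamma/4)\w1$.
An {\it $\eta$-input with laws $F\in\calP^N$} is built from the following independent objects:
\begin{itemize}
\item a $\sigma$-field $\calF_0$, with an $\calF_0$-measurable vector $A(0)\in(0,\infty)^N$;
\item for each $i$, an i.i.d.\ sequence of {\it gaps} with law $F_i$;
\item a unit Poisson random measure on $\R_+^2$, whose points carry independent uniform rankings.
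\end{itemize}
The residual time $A_i$ decreases at speed $u_i(t)$. When it reaches zero, a class-$i$ arrival
occurs and $A_i$ is reset to the next unused gap. If that gap is zero, this is repeated at once.
The services are the times $s$ of those points $(s,z)$ for which $z\le u_0(s)$. The processes
$u_0,\ldots,u_N$ are predictable for the filtration $\{\calF_t\}$ generated by $\calF_0$ and by
the points and gaps that have appeared so far, and they satisfy
\[
|u_0-\La|\le\eta,\qquad |u_i-\la_i|\le\eta,\quad 1\le i\le N.
\]
Arrival times are predictable, so a.s.\ none of them is a service time. Shifting an $\eta$-input
by a finite stopping time gives an $\eta$-input. So does conditioning on an event in $\calF_0$,
and hence the bounds below also hold conditionally on $\calF_0$. An input with $\eta=0$ is called
{\it exact}. Its law given $A(0)=a$ is denoted by $\PP_a$. Under $\PP_a$, the $E_i$ are independent
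renewal processes and $S$ is an independent Poisson process of rate $\La$.

Choose any $x_0$ large enough that
\begin{equation}\label{x0}
(\la_i+\gamma)\int(y\w x_0)F_i(dy)>\la_i+\gamma/2\qquad\text{for all }i,
\end{equation}
and let $K=(0,x_0]^N$. Condition \eqref{x0} continues to hold in a neighborhood of $F$.
Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $N$, $\la$
and $x_0$, and may change from line to line.

Let $\Xi(t)$ be the least $y\ge1$ such that, for all $i$ and all $0\le s\le u\le t$,
\begin{equation}\label{xi}
S(s,u]\ge(\La-\gamma)(u-s)-y,\qquad
E_i(s,u]\le(\la_i+\gamma)\int_s^u1_{\{A_i(r)\le x_0\}}dr+y.
\end{equation}
By the choice of $\gamma$,
\begin{equation}\label{gam}
\sum_{i\ne j}(\la_i+\gamma)\le\La-\gamma\ \text{ for all $j$,}\qquad\text{and hence}\qquad
G\le N\Xi.
\end{equation}
For an integer $M\ge2$, let
\[
\tau_M=\inf\{t:Y(t)\ge M,\ A(t)\in K\}.
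\]
By right continuity, both conditions hold at $\tau_M$ when it is finite. We show that the number
of losses by this time exceeds $M$ by only $O(\log M)$ on average. The argument is needed again in
Section \ref{sec5}, so we state it abstractly. We set $\eta^{-10}=\infty$ for $\eta=0$.

\begin{lemma}\label{lem2}
Let $\zeta\ge1$ be a nondecreasing process, $U$ an adapted c\`adl\`ag process, $\tau$ a stopping
time, $M\ge2$ and $\eta\in[0,1]$. Assume that for some constants $c>0$ and $C\ge1$,
\begin{itemize}
\item[(i)] $\PP(\zeta(t)>y)\le C(1+t)e^{-cy}$ for all $t,y\ge0$;
\item[(ii)] $U(0)\ge-C$, and $U(t)\le M+C\zeta(t)$ for $t\le\tau$;
\item[(iii)] $\exp(\theta U(t)-c\theta^2t)$ is a local submartingale whenever
$C\eta\le\theta\le c$.
\end{itemize}
Let $\bar\tau=\tau\w\eta^{-10}$. Then, with $c',C'>0$ depending only on $c$ and $C$,
\[
\PP(\bar\tau>t)\le C'Mt^{-c'}\quad(t\ge1),\qquad
\big(\EE\,\zeta(\bar\tau)^2\big)^{1/2}\le C'\log M.
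\]
\end{lemma}

\begin{proof}
Let $t_0\le t\le(C\eta)^{-2}$, where $t_0$ is a large constant, and put $\theta=t^{-1/2}$.
By (i), $\EE e^{c\zeta(t)/2}\le C'(1+t)$, so Jensen's inequality gives
$\EE e^{C\theta\zeta(t)}\le1+C'\theta\log t$. By (ii), the process in (iii), stopped at
$\tau\w t$, is dominated by the integrable variable $e^{\theta(M+C\zeta(t))}$. Optional stopping
yields
\[
e^{-C\theta}\le e^{\theta M}\Big(\EE e^{C\theta\zeta(t)}-(1-e^{-c})\PP(\tau>t)\Big).
\]
Thus $\PP(\tau>t)\le C'(M+\log t)t^{-1/2}\le C'Mt^{-1/3}$. After enlarging $C'$, the last bound
also holds for $0<t<t_0$. For $1\le t<\eta^{-10}$, apply it at time $C^{-2}t^{1/5}\le t$ to obtain
the first assertion, which is trivial for $t\ge\eta^{-10}$. Finally,
$\PP(\zeta(\bar\tau)>y)\le\PP(\bar\tau>t)+\PP(\zeta(t)>y)$. With $t=e^{cy/2}$, this is at most
$C'Me^{-c''y}$ for some $c''>0$. Integration over $y$ gives the second assertion.
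\end{proof}

\begin{lemma}\label{lem3}
Every $\eta$-input satisfies
\begin{gather}
\PP(\Xi(t)>y)\le C(1+t)e^{-cy},\label{tail}\\
Y(t)\le|R(t)|\le M+C\Xi(t),\qquad t\le\tau_M.\label{over}
\end{gather}
If $A(0)\in K$ then, with $\bar\tau_M=\tau_M\w\eta^{-10}$,
\begin{equation}\label{log}
\PP(\bar\tau_M>t)\le CMt^{-c}\quad(t\ge1),\qquad
\big(\EE\,\Xi(\bar\tau_M)^2\big)^{1/2}\le C\log M.
\end{equation}
\end{lemma}

\begin{proof}
For a small fixed $\theta>0$, $\exp(\theta[(\La-\gamma)t-S(t)])$ is a supermartingale. Apply the
maximal inequality from each integer time $m\le t+1$, and round $s$ up to an integer. This shows
that the first inequality in \eqref{xi} fails with probability at most $C(1+t)e^{-cy}$.

For the second inequality, let $\xi_l$ be the gap drawn at the $l$th class-$i$ arrival. If the
class-$i$ arrivals in $(s,u]$ are those numbered $k,\ldots,k+m$, then
\[
E_i(s,u]-(\la_i+\gamma)\int_s^u1_{\{A_i(r)\le x_0\}}dr
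\le1+\sum_{l=k}^{k+m-1}\Big(1-\frac{\la_i+\gamma}{\la_i+\gamma/4}(\xi_l\w x_0)\Big).
\]
The summands are i.i.d.\ and bounded, and by \eqref{x0} their mean is at most $-c$. The supremum
of the right side over $m$ therefore exceeds $y$ with probability at most $Ce^{-cy}$. This
supremum is independent of the event $\{E_i(t)\ge k\}$. Summing over $k$ and using
$\EE E_i(t)\le C(1+t)$ proves \eqref{tail}.

Next, by \eqref{xi} and \eqref{gam}, $Y(s,t]\le C\Xi(t)$ whenever $A\notin K$ throughout the
(possibly empty) interval $(s+1,t)$. Given $t\le\tau_M$, we can choose such an $s$ so that either
$s=0$, or $s<t$ and $A(s)\in K$. In both cases $Y(s)<M$. Hence $Y(t)\le M+C\Xi(t)$, and
\eqref{over} follows from \eqref{bal}, \eqref{gam} and Lemma \ref{lem1}(b).

For \eqref{log}, we apply Lemma \ref{lem2} with $\zeta=\Xi$, $\tau=\tau_M$ and $U=Y-|A|$.
(Compensating a renewal process by its residual time is a known device; see \cite{DM}.)
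Only (iii) remains to be checked. Between events, $U$ increases at rate at least $\La-N\eta$.
At a service it jumps by $-1$. Each arrival changes it by $1-\xi$, where $\xi$ is a fresh gap.
By Wald's identity, the total jump at an arrival time has conditional mean zero. It is bounded
above by a sum of at most $N$ geometric variables, whose means are at most $C$ by \eqref{x0}.
Hence, for small $\theta$, such a jump multiplies $e^{\theta U}$ by an integrable factor of
conditional mean at least one. The remaining terms give $e^{\theta U}$ a relative drift of at least
\[
\theta(\La-N\eta)+u_0(e^{-\theta}-1)\ge-(N+1)\eta\theta+\La\theta^2/6.
\]
This is at least $\La\theta^2/12$ when $\theta\ge C\eta$, which proves (iii).
\end{proof}

We now divide time into blocks. Let $T_0=0$, and let $T_{l+1}-T_l$ be the time $\tau_M$ of the
input shifted by $T_l$. Block $l$ is the interval $(T_l,T_{l+1}]$. Write $H^{(l)}$ and $\Xi^{(l)}$
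for the variables $H(M)$ and $\Xi(\bar\tau_M)$ of this shifted input, and set them to zero if
$T_l=\infty$. They are $\calF_{T_{l+1}}$-measurable. Restarting from zero at each $T_l$ and using
\eqref{over}, we obtain
\begin{equation}\label{blocks}
R_i(t)\le\sum_{l<k}\big(H^{(l)}_i+C\Xi^{(l)}\big)\quad\text{for }t\le T_k\w\eta^{-10},
\qquad |R(T_k)|\ge Y(T_k)\ge kM\quad\text{if }T_k<\infty.
\end{equation}

\subsection*{The vector $\pi$}

Since $x_0$ can be taken arbitrarily large, \eqref{log} shows that an exact input a.s.\ produces
infinitely many losses. Hence $f^m(a):=m^{-1}\EE_aH(m)$ belongs to $\Delta$.

\begin{proposition}\label{prop1}
For every $F\in\calP^N$ there is a vector $\pi=\pi(F)\in\Delta$ such that $f^m(a)\to\pi$ as
$m\to\infty$, uniformly for $a$ in bounded subsets of $(0,\infty)^N$. Moreover, for all $M\ge2$,
\begin{equation}\label{fek}
\pi_i\le\sup_{a\in K}f^M_i(a)+CM^{-1}\log M.
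\end{equation}
\end{proposition}

\begin{proof}
{\it Step 1: subadditivity.} Let $r_i(M)=\sup_{a\in K}\EE_aR_i(\tau_M)$. Run the input until
$\tau_M$, and then run the shifted input until its own time $\tau_{M'}$. The time reached is at
least $\tau_{M+M'}$. Restarting from zero at $\tau_M$ therefore gives
$r_i(M+M')\le r_i(M)+r_i(M')$. By Fekete's lemma, $r_i(M)/M$ converges to its infimum, which we
call $\pi_i$. By \eqref{over} and \eqref{log}, $\EE_a|R(\tau_M)-H(M)|\le C\log M$ for $a\in K$.
This proves \eqref{fek} and shows that $\sup_Kf^m_i\to\pi_i$.

It remains to show that the oscillation of $f^m$ on $K$ tends to zero. For then $f^m\to\pi$
uniformly on $K$, so that $\pi$ lies in $\Delta$ and does not depend on $x_0$.

{\it Step 2: small delays.} We claim that
\begin{equation}\label{equi}
\lim_{\eps\to0}\limsup_{m\to\infty}\
\sup\big\{|f^m(a)-f^m(a')|:a\in K,\ a\le a'\le a+\eps\la\big\}=0.
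\end{equation}
Let $\eps\le1$, and build both inputs from the same gaps and services. Primes refer to the input
started from $a'$. Its arrivals are those of the unprimed input, each delayed by at most $\eps$.
We use the blocks of the unprimed input. Call a block {\it bad} if it contains an unprimed arrival
and a service that follows it within time $\eps$. Since $S$ is a Poisson process independent of
the arrivals, \eqref{log} bounds the probability of this by $CMt^{-c}+C(1+t)\eps$, for every
$t\ge1$.

Delete from the primed input every arrival that has been delayed out of its block. By \eqref{xi},
at most $C\Xi^{(l)}$ arrivals are deleted from block $l$. Now restart the thinned input from zero
at $T_l$. On block $l$, its function $Y$ is at most the unprimed one, and its function $G$ is at
most $C\Xi^{(l)}$ by \eqref{xi} and \eqref{gam}. By Lemma \ref{lem1}(b), it has at most
$M+C\Xi^{(l)}$ losses in the block. If the block is not bad, then no arrival has moved past a
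service of the block, and the deleted arrivals come after all those services. The order of the
arrivals between two services does not affect the losses. So in this case the thinned input has
no more class-$i$ losses in the block than the restarted unprimed input, which has at most
$H^{(l)}_i+C\Xi^{(l)}$.

Put $\Sigma=\sum_{l<k}H^{(l)}$ and
$e=C\sum_{l<k}\Xi^{(l)}+M\,\#\{l<k:\text{block $l$ is bad}\}$.
For $C$ large, the above bounds and \eqref{blocks} give
\[
R_i(T_k)\vee R'_i(T_k)\le\Sigma_i+e,\qquad |R(T_k)|\ge kM,\qquad
|R'(T_k)|\ge Y'(T_k)\ge kM-e.
\]
Hence $H_i(kM)\le\Sigma_i+e$ and $H'_i(kM)\le\Sigma_i+2e$ for all $i$. The coordinates of each of
$H(kM)$, $H'(kM)$ and $\Sigma$ sum to $kM$, and so $|H(kM)-H'(kM)|\le6Ne$. Since
$|H(m+1)-H(m)|=1$, the upper limit in \eqref{equi} is at most
\[
C\big(M^{-1}\log M+Mt^{-c}+(1+t)\eps\big).
\]
Letting $\eps\to0$, then $t\to\infty$, and then $M\to\infty$ proves \eqref{equi}.

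{\it Step 3: general delays.} Fix $t$, and let $\tilde H$ be the function $H$ of the input shifted
by $t$. Put $J=|R(t)|+|V(t)|\le|E(t)|+S(t)$. By Lemma \ref{lem1}(a), the loss vectors of the
original and the restarted systems differ by at most $J$ after each event following time $t$.
Thus $|H(m)-\tilde H(m)|\le2J$, and
\begin{equation}\label{shift}
|f^m(a)-\EE_af^m(A(t))|\le C(1+t)/m.
\end{equation}
Under $\PP_a$ the variables $A_i(t)$ are independent. For large $t$, $A_i(t)$ is the residual life
at time $\la_it-a_i$ of a renewal process that has a renewal at zero. Since $F_i$ is
non-arithmetic with mean one, this residual life converges in law to the density
$y\mapsto F_i((y,\infty))$; see \cite[Chapter V]{Asm}. Let $\nu$ be the product of these laws. Then
$\PP_a(A(t)\in I)\to\nu(I)$ for every box $I$, uniformly in $a\in K$.

Given $\delta>0$, take $K'=(0,x_0']^N\supset K$ with $\nu(K')>1-\delta$. Apply \eqref{equi} to
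$K'$, comparing any two points with their coordinatewise minimum. It follows that $K'$ can be
partitioned into finitely many boxes on each of which, for all large $m$, the oscillation of $f^m$
is at most $\delta$. Choose $t$ so that the sum of $|\PP_a(A(t)\in I)-\nu(I)|$ over these boxes is
at most $\delta$ for all $a\in K$. By \eqref{shift},
\[
\limsup_{m\to\infty}\sup_{a\in K}\Big|f^m(a)-\int f^md\nu\Big|\le6\delta.
\]
As $\delta$ is arbitrary, the oscillation of $f^m$ on $K$ tends to zero.
\end{proof}

\begin{lemma}\label{lem4}
Let $F^n\to F$ in $\calP^N$, $\eta_n\to0$ and $\eps>0$. For every sufficiently large $M$ there is
an $n_0$ such that, for $n\ge n_0$, every $\eta_n$-input with laws $F^n$ and $A(0)\in K$ satisfies
\[
\EE[H_i(M)\,|\,\calF_0]\le(\pi_i(F)+\eps)M,\qquad 1\le i\le N.
\]
\end{lemma}

\begin{proof}
Mark the given input by a superscript $n$, and condition on $\calF_0$ throughout. Couple it with
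an exact input with laws $F$, using the same $A(0)$, the same marked Poisson measure, and the
quantile coupling of corresponding gaps. Fix $t\ge1$ and $\delta\in(0,1)$. With probability tending
to one, the two inputs have the same services in $[0,t]$, and every arrival of either input in
$[0,t]$ is within $\delta$ of its counterpart. The probability that the exact input has a service
in $[0,t]$ within $\delta$ of an arrival is at most $C(1+t)\delta$. These estimates are uniform in
$A(0)\in K$ and in the processes $u_0,\ldots,u_N$. Hence, with probability $1-o(1)$, the inputs
have the same services in $[0,t]$ and the same arrival counts at each of them. In that case
$R^n=R$ at each of these services.

Suppose in addition that $\tau_M\le t$ for the exact input. Let $s$ be its last service before its
$M$th loss, with $s=0$ if there is none. By \eqref{xi}, a subinterval of $[0,\tau_M]$ that has no
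services contains at most $C\Xi(\tau_M)$ arrivals. Therefore
\[
H^n_i(M)\le R_i(s)+M-|R(s)|\le H_i(M)+C\Xi(\tau_M).
\]
Since $H^n_i(M)\le M$ always, \eqref{log} gives
\[
M^{-1}\EE[H^n_i(M)\,|\,\calF_0]\le\sup_Kf^M_i+CM^{-1}\log M+CMt^{-c}+o(1).
\]
Choose $M$ by Proposition \ref{prop1}, then $t$, and then $n_0$.
\end{proof}

From now on $\eta_n=n^{-1/8}$, so that $\eta_n^{-10}\ge nT$ for any fixed $T$ and large $n$.

\begin{proposition}\label{prop2}
Fix $F\in\calP^N$ and $T,\ell<\infty$. For each large $n$, let $R$ be the loss process of an
$\eta_n$-input with laws $F$ and arbitrary $A(0)$. Then
\[
\sup\Big\{\big|R(t)-\pi(F)|R(t)|\big|:\ t\le nT,\ |R(t)|\le\ell n^{1/2}\Big\}=o_P(n^{1/2}).
\]
\end{proposition}

\begin{proof}
Fix $\eps>0$, take $M$ and $n$ large as in Lemma \ref{lem4}, and let
$k_n=\lfloor\ell n^{1/2}/M\rfloor$. Let $t$ be as in the statement, with $T_k\le t<T_{k+1}$.
By \eqref{blocks}, $kM\le|R(t)|$, and so $k\le k_n$. Every block with $l\ge1$ starts with
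$A\in K$. Hence \eqref{blocks} and Lemma \ref{lem4} give
\[
R_i(t)\le(\pi_i+\eps)|R(t)|+\big(M+C\Xi^{(0)}\big)
+\max_{j\le k_n}\Big|\sum_{l=1}^j\big(H^{(l)}_i-\EE[H^{(l)}_i|\calF_{T_l}]\big)\Big|
+C\sum_{l=1}^{k_n}\Xi^{(l)}.
\]
For fixed $M$, the second term is $O_P(\log n)$ by \eqref{tail}, and the third is $O_P(n^{1/4})$ by
Doob's inequality. By \eqref{log}, the mean of the last term is at most
$C\ell n^{1/2}M^{-1}\log M$. Since $\eps$ can be arbitrarily small and $M$ arbitrarily large, the
supremum of $(R_i(t)-\pi_i|R(t)|)^+$ is $o_P(n^{1/2})$. The numbers $R_i(t)-\pi_i|R(t)|$ sum to
zero over $i$, and the result follows.
\end{proof}

\section{Convergence to the reflected diffusion}\label{sec4}

We prove a statement that covers both Theorem \ref{th1} and the construction needed for
Theorem \ref{th3}. Time $t$ in the $n$th system corresponds to time $nt$ in the input. The overall
scheme is that of \cite{AS1,AS2}, with Step 3 as the new part.

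\begin{proposition}\label{prop3}
Let $F\in\calP^N$. In the model of Section \ref{sec2}, suppose that for large $n$ the process
$E^n(\cdot/n)$ is the arrival process of an $\eta_n$-input with laws $F$, whose speeds
$u_1,\ldots,u_N$ do not depend on the Poisson measure. Then the systems converge with direction
$\pi(F)$.
\end{proposition}

\begin{proof}
Include the initial condition in $\calF_0$, and realize the service completions through the marked
Poisson measure, as follows. At input time $s$, lay out $N$ consecutive intervals starting from
zero, with lengths $n^{-1}\mu^n_i\Psi^n_i((s/n)-)$. A point $(s,z)$ with $z$ in the $i$th interval
is a class-$i$ completion at time $s/n$, and its ranking breaks ties. Let $D^n_i$ count these
completions, and put $\hat D^n_i=n^{-1/2}(D^n_i-\mu^n_i\int_0^\cdot\Psi^n_i\,ds)$. Then
\begin{equation}\label{dyn}
Z^n_i:=\hat X^n_i+\hat R^n_i
=\hat X^n_i(0)+W^n_i-\mu^n_i\int_0^\cdot(\hat X^n_i-\hat Q^n_i)ds,
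\end{equation}
where $W^n_i(t)=\hat E^n_i(t)-\hat D^n_i(t)+n^{-1/2}(\la^n_i-n\rho_i\mu^n_i)t$.
Since servers do not idle while customers wait, $|\hat Q^n|=(1\cdot\hat X^n)^+\le N\beta$. Fix $T$.

{\it Step 1: bounds.} The martingales $\hat D^n_i$ have predictable quadratic variation at most
$\mu^n_it$, so $\|W^n\|_T=O_P(1)$. At a loss time $1\cdot\hat X^n\ge0$. Summing \eqref{dyn} over
$i$ at the last loss time in $[0,t]$ gives, for $t\le T$ and a constant $C_1$,
\[
|\hat R^n(t)|\le|\hat X^n(0)|+\|W^n\|_T+C_1\int_0^t(1+|\hat X^n(s)|)ds.
\]
Inserting this into \eqref{dyn} and using Gronwall's lemma shows that
$\|\hat X^n\|_T+|\hat R^n(T)|=O_P(1)$. Consequently $\|n^{-1}\Psi^n-\rho\|_T=O_P(n^{-1/2})$, and the
length of the $i$th interval is $\la_i+O_P(n^{-1/2})$, uniformly in time.

Replacing the intervals by fixed ones of lengths $\la_i$ thus changes each $\hat D^n_i$ by a
martingale whose predictable quadratic variation tends to zero in probability. The points in the
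fixed intervals form Poisson processes that are independent of each other, of the arrivals and of
the initial condition. Hence $(\hat X^n(0),W^n)\To(X_0,W)$, and $Z^n$ is $C$-tight.

Define $u_0$ as the total length of the intervals, truncated to $[\La-\eta_n,\La+\eta_n]$. This
gives an $\eta_n$-input. With probability tending to one, its services in $[0,nT]$ are exactly the
service completions of the system. We work on this event.

{\it Step 2: the total loss.} Fix $t\le T$, and let $j$ be a shortest queue at time $t$. Let $s$ be
the last completion time in $(0,t]$ at which either buffer $j$ was chosen or all buffers were found
empty, with $s=0$ if there is none. Then $Q^n_i(s)\le Q^n_j(s)+1\le Q^n_j(t)+1$ for all $i$, and
every completion in $(s,t]$ removes a customer from a buffer other than $j$. By \eqref{gam} and
\eqref{tail},
\begin{equation}\label{ssc}
\sup_{t\le T}\sum_i\big(Q^n_i(t)-\min_jQ^n_j(t)\big)\le N-1+G(nT)=O_P(\log n).
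\end{equation}
Therefore, uniformly on $[0,T]$,
\begin{equation}\label{zn}
\hat Q^n=N^{-1}(1\cdot\hat X^n)^+1+o_P(1),\qquad
Z^n=\hat X^n(0)+W^n+\int_0^\cdot b(\hat X^n(s))ds+o_P(1).
\end{equation}
The process $|\hat R^n|=1\cdot Z^n-1\cdot\hat X^n$ is nondecreasing. We have
$1\cdot\hat X^n\le N\beta$ at all times and, by \eqref{ssc}, $1\cdot\hat X^n\ge N\beta-o_P(1)$
uniformly over the loss times. It follows that, uniformly on $[0,T]$,
\begin{equation}\label{ln}
|\hat R^n(t)|=\sup_{s\le t}(1\cdot Z^n(s)-N\beta)^++o_P(1).
\end{equation}
In particular $|\hat R^n|$ and $1\cdot\hat X^n$ are $C$-tight.

{\it Step 3: the division of the loss.} Let $\alpha_1$ be the first loss time. Let $\omega_k$ be
the first time after $\alpha_k$ at which all buffers are empty, and $\alpha_{k+1}$ the first loss
time after $\omega_k$. Between $\alpha_k$ and $\omega_k$, the $C$-tight process
$(1\cdot\hat X^n)^+$ falls by at least $n^{-1/2}\beta^n$. The number of $k$ with $\alpha_k\le T$ is
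therefore tight.

Fix $k$ and suppose that $\alpha_k\le T$. The number of losses at the instant $\alpha_k$ is at most
$N\Xi(nT)=O_P(\log n)$. On $[\alpha_k,\omega_k\w T]$, the vector $\beta^n1-Q^n$ follows the rules
for the vacancy process $V^v$ driven by the input shifted by $n\alpha_k$, with
$v=\beta^n1-Q^n(\alpha_k)$. Some buffer is full at $\alpha_k$, so $|v|=O_P(\log n)$ by \eqref{ssc}.
By Lemma \ref{lem1}(a), the losses on this interval are within $|v|$ of those of the vacancy
process started from zero. Apply Proposition \ref{prop2} to the input shifted by
$n(\alpha_k\w T)$, with $\ell$ large, recalling that $|\hat R^n(T)|=O_P(1)$. Summing over $k$, we
obtain
\begin{equation}\label{split}
\big\|\hat R^n-\pi(F)|\hat R^n|\big\|_T=o_P(1).
\end{equation}

By \eqref{zn}, \eqref{ln} and \eqref{split}, the triple $(\hat X^n,Z^n,|\hat R^n|)$ satisfies
\eqref{sde} up to uniform $o_P(1)$ errors, with $p=\pi(F)$ and with $\hat X^n(0)+W^n$ in place of
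$X_0+W$. Gronwall's lemma and the continuous mapping theorem complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
Condition \eqref{clt} is the functional central limit theorem for renewal processes. Take
$A_i(0)$ to be the first renewal time of $E_i$, and $u_i=\la^n_i/n=\la_i+O(n^{-1/2})$. Then
Proposition \ref{prop3} applies.
\end{proof}

\section{The attainable directions of reflection}\label{sec5}

\begin{proof}[Proof of Theorem \ref{th2}(i)]
Let $F^n\to F$. For large $n$, \eqref{fek} holds for $F^n$ with the same $K$ and $C$ as for $F$.
Together with Lemma \ref{lem4}, applied to exact inputs, this gives
$\limsup_n\pi_i(F^n)\le\pi_i(F)$ for each $i$. All these vectors lie in $\Delta$, so
$\pi(F^n)\to\pi(F)$.

For positivity, consider an exact input with $A(0)=a\in K$, and put $w_l=|V(T_l)|$. Apply
\eqref{bal}, Lemma \ref{lem1}(b) and \eqref{over} to block $l$, with $v=V(T_l)$. This gives
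\[
w_{l+1}\le w_l-M+(M-w_l)^++C\Xi^{(l)}=w_l-(w_l\w M)+C\Xi^{(l)}.
\]
Enlarging $C$, we also have $|R(T_k)|\le kM+C\sum_{l<k}\Xi^{(l)}$ by \eqref{blocks}. Using
\eqref{log}, fix $M$ so that $C\,\EE[\Xi^{(l)}|\calF_{T_l}]\le M/2$. Since $w_0=0$, summation
over $l$ yields $\sum_{l<k}\PP(w_l\ge M)\le k/2$.

Fix $i$. There are $t_1>0$, an integer $q$ and $\delta>0$ such that the following event has
conditional probability at least $\delta$ given $\calF_{T_l}$: the interval $(T_l,T_l+t_1]$
contains no service, at least $M$ class-$i$ arrivals, and fewer than $qM$ arrivals in all. Indeed,
$A(T_l)\in K$, so one can choose $t_1$ and then $q$ to make the two conditions on the arrivals hold
with probability at least $1/2$, and $S$ is independent of the arrivals. If this event occurs and
$w_l<M$, then a class-$i$ loss occurs in $(T_l,T_{l+q}]$, because each block contains at least $M$
arrivals. Any loss lies in at most $q$ such intervals. Hence
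$\EE R_i(T_{k+q})\ge\delta k/(2q)$.

On the other hand,
\[
R_i(T_k)\le H_i(2kM)+\Big(C\sum_{l<k}\Xi^{(l)}-kM\Big)^+.
\]
The last term is at most $C\big|\sum_{l<k}(\Xi^{(l)}-\EE[\Xi^{(l)}|\calF_{T_l}])\big|$, whose mean
is $O(k^{1/2})$ by \eqref{log}. Letting $k\to\infty$ gives $2M\pi_i\ge\delta/(2q)>0$.
\end{proof}

For part (ii), we first show that a Poisson class has a small share of the losses as soon as some
other class arrives in large batches. For $\kappa\ge1$, let $\Phi^\kappa\in\calP$ be the law of a
variable that is zero with probability $1-1/\kappa$, and is otherwise exponential with mean
$\kappa$.

\begin{lemma}\label{lem5}
For every $\eps>0$ there is a $B>1$ such that
$\pi_j(\Phi^{\kappa_1},\ldots,\Phi^{\kappa_N})<\eps$ whenever $\kappa_j=1$ and $\max_i\kappa_i=B$.
\end{lemma}

\begin{proof}
In this proof, $c$ and $C$ depend only on $N$ and $\la$. Take the exact input in which the $A_i(0)$
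are independent exponentials with means $\kappa_i$. Then $E_i$ is a compound Poisson process, whose
batches occur at rate $\la_i/\kappa_i$ and are geometric with mean $\kappa_i$. By Proposition
\ref{prop1} and bounded convergence, $\EE H(m)/m\to\pi$.

Let $B=\max_i\kappa_i$. We check the hypotheses of Lemma \ref{lem2} with $M=2$, $\eta=0$ and
\[
U(t)=Y(Bt)/B,\qquad\zeta(t)=1+G(Bt)/B,\qquad\tau=\inf\{t:U(t)\ge2\}.
\]
The process $U$ is a centered L\'evy process. A class-$i$ batch is stochastically smaller than one
plus an exponential variable of mean $\kappa_i$. Hence the L\'evy measure $\Pi$ of $U$ satisfies
\[
\int z^2e^{|z|/2}\,\Pi(dz)\le C,\qquad\int_{z>0}z^2\,\Pi(dz)\ge\min_i\la_i,
\]
where the second bound comes from a class with $\kappa_i=B$. These bounds give (iii). Every upward
jump of $Y$ by time $t$ is at most $G(t)$, which gives (ii). The process
$U_k=(Y-E_k)(B\,\cdot)/B$ has drift $-\la_k$, so by the first bound $e^{\theta U_k}$ is a
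supermartingale for some $\theta>0$ depending only on $N$ and $\la$. For an integer $m$, with
$s\in[m,m+1]$ and $u\ge s$,
\[
U_k(s,u]\le\sup_{r\ge m}U_k(m,r]+B^{-1}S(Bm,Bm+B].
\]
Both terms have exponential tails, uniformly in $(\kappa_i)$. A union bound over $k$ and $m\le t$
gives (i).

Thus $\PP(\tau>t)\le Ct^{-c}$ and, by Lemma \ref{lem1}(b), $\EE|R(B\tau)|^2\le CB^2$. Restart the
system from zero at successive copies of $B\tau$. After $k$ copies there have been at least $2Bk$
losses, and therefore $\pi_j\le\EE R_j(B\tau)/(2B)$. Next use the Cauchy--Schwarz inequality on
$\{\tau>t\}$, and then restart at the multiples of a fixed time $s$. For all $s,t\ge1$, this gives
\begin{equation}\label{pij}
\pi_j\le B^{-1}\EE R_j(Bt)+Ct^{-c}\le B^{-1}\lceil Bt/s\rceil\,\EE R_j(s)+Ct^{-c}.
\end{equation}

Suppose that the lemma fails. Then there are a class $j$ and a sequence of parameters with
$\kappa_j=1$, $B\to\infty$ and $\pi_j\ge\eps$. We may assume that each $\kappa_i$ converges in
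$[1,\infty]$. Let $I$ be the set of classes for which the limit is finite. For fixed $s$, with
probability tending to one, only classes in $I$ arrive during $[0,s]$. On this event, Lemma
\ref{lem1}(b) gives
\[
|R(s)|\le C\Big(1+\sup_{r\le u\le s}\Big(\sum_{i\in I}E_i-S\Big)(r,u]\Big).
\]
The process inside the supremum has negative drift, and its variance per unit time is bounded
along the sequence. By Doob's inequality, the right side has mean at most $C_2s^{1/2}$, where
$C_2$ does not depend on $s$. Off this event, we use $R_j(s)\le E_j(s)$, which has a fixed Poisson
law. Now \eqref{pij} yields $\eps\le C_2ts^{-1/2}+Ct^{-c}$. Letting $s\to\infty$ and then
$t\to\infty$ gives a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}(ii)]
Take $B$ from Lemma \ref{lem5}. We first replace the laws $\Phi^\kappa$, $\kappa\in[1,B]$, by
nearby laws that have densities and common moments. We use a theorem of Dur\'an \cite{Dur}: for
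every real sequence $(a_s)_{s\ge0}$ there is a real Schwartz function $g$, vanishing on
$(-\infty,0)$, such that $\int y^sg(y)dy=a_s$ for all integers $s\ge0$.

Fix $\delta\in(0,1)$. Let $h_\kappa$ be the density of $(1-\delta)\xi+\delta\xi'$, where $\xi$ has
law $\Phi^\kappa$ and $\xi'$ is an independent unit exponential. Its moments $m_r(\kappa)$ are
continuous in $\kappa$. They satisfy $m_1(\kappa)=1$ and, by Minkowski's inequality,
$m_r(\kappa)\le c_r:=r!B^r$. For $r\ge2$, take $g_r$ from Dur\'an's theorem with
$\int y^sg_r\,dy=1_{\{s=r\}}$ for all $s\ge0$. Replacing $g_r(y)$ by $\ell^{-r-1}g_r(y/\ell)$
preserves these identities and multiplies $\int y^s|g_r|dy$ by $\ell^{s-r}$. We may therefore
assume that $c_r\int y^s|g_r|dy\le\delta2^{-r}$ for all $s<r$. Define
\[
\tilde h_\kappa=h_\kappa+\sum_{r\ge2}\big(c_r|g_r|-m_r(\kappa)g_r\big).
\]
Each summand is nonnegative, and
\[
M_s:=\int y^s\tilde h_\kappa\,dy=1_{\{s\le1\}}+\sum_{r\ge2}c_r\int y^s|g_r|dy
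\]
is finite and does not depend on $\kappa$. Moreover $M_0,M_1\in[1,1+\delta]$. Let
$\Phi^{\kappa,\delta}$ be the law of $(M_0/M_1)\chi$, where $\chi$ has density
$\tilde h_\kappa/M_0$. This law has a density and mean one, and its moments $m_r$ do not depend on
$\kappa$. It is weakly continuous in $\kappa$, and $\Phi^{\kappa',\delta}\to\Phi^\kappa$ as
$(\kappa',\delta)\to(\kappa,0)$. By compactness of $[1,B]^N$ and continuity of $\pi$, we can fix
$\delta$ so small that the conclusion of Lemma \ref{lem5} holds with $\Phi^{\kappa_i,\delta}$ in
place of $\Phi^{\kappa_i}$.

For $q\in\Delta$, set
\[
\kappa_i(q)=1+(B-1)\frac{q_i}{\max_kq_k},\qquad
\varphi(q)=\pi\big(\Phi^{\kappa_1(q),\delta},\ldots,\Phi^{\kappa_N(q),\delta}\big).
\]
The map $\varphi:\Delta\to\Delta$ is continuous, and $\varphi_j(q)<\eps$ whenever $q_j=0$. Let
$p\in\Delta$ satisfy $\min_ip_i\ge\eps$, and let $d(q)$ be the coordinatewise positive part of
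$p-\varphi(q)$. As in Nash's proof of the existence of equilibria \cite{Nash}, apply Brouwer's
theorem to the map $q\mapsto(q+d(q))/(1+|d(q)|)$. At a fixed point, $d(q)=|d(q)|q$. Suppose that
$d(q)\ne0$. Then $p_j>\varphi_j(q)$ for every $j$ with $q_j>0$. The same holds when $q_j=0$, since
then $\varphi_j(q)<\eps\le p_j$. This is impossible for two probability vectors. Hence $d(q)=0$,
and so $\varphi(q)=p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
Suppose first that $p$ is strictly positive. By Theorem \ref{th2}(ii), $p=\pi(F)$ for some
$F\in\calP^N$ whose moments are all finite. We run renewal processes with these laws on slightly
adjusted clocks, so that they follow Brownian paths with the prescribed variances. The classes are
constructed independently, and we drop the index $i$.

Let $E$ be a renewal process with inter-renewal law $F$. Let $U$ be an independent
$(0,\la\sigma^2)$-BM, which we include in $\calF_0$. Put $h=n^{1/2}$, $t_k=kh$ and $\la'=\la^n/n$.
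We define a piecewise linear clock $\Theta$ with $\Theta(0)=0$, together with the process
\[
J(t)=U(t)+\Theta(t)-E(\Theta(t)),\qquad J(t_{-1}):=0.
\]
On $(t_k,t_{k+1}]$, the slope of $\Theta$ is $\la'$ plus the truncation of
$(J(t_k)-J(t_{k-1}))/h$ to $[-\eta_n/2,\eta_n/2]$. Set $E^n(t)=E(\Theta(nt))$. For large $n$,
these arrivals have the form required in Proposition \ref{prop3}. It remains to verify \eqref{clt}.

Fix $T$ and a constant $C_3$. By the inequalities of Doob and Rosenthal, for each $r\ge2$, the
largest absolute centered partial sum of $\lceil C_3h\rceil$ consecutive gaps exceeds $n^{1/3}$
with probability $O(h^{r/2}n^{-r/3})=O(n^{-r/12})$. Take $r>12$ and a union bound over the first
$\lceil C_3n\rceil$ starting points. As $C_3$ is arbitrary, it follows that the maximal oscillation
of $s\mapsto E(s)-s$, over intervals of length $O(h)$ within a range of length $O(n)$, is
$O_P(n^{1/3})$. The same bound holds for $U$, and the slope of $\Theta$ is bounded. Hence the
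maximal oscillation of $J$ over subintervals of $[0,nT+h]$ of length $2h$ is $O_P(n^{1/3})$.

Since $h\eta_n=n^{3/8}$, with probability tending to one no truncation takes place up to time $nT$.
On this event, summing the slopes gives $\Theta(t_{k+1})=\la't_{k+1}+J(t_k)$ whenever $t_k\le nT$.
Consequently $\Theta(t)=\la't+J(t)+O_P(n^{1/3})$ uniformly on $[0,nT]$, or equivalently
\[
E(\Theta(t))=\la't+U(t)+O_P(n^{1/3}).
\]
Thus $\hat E^n=n^{-1/2}U(n\,\cdot)+o_P(1)$, which proves \eqref{clt}. By Proposition \ref{prop3},
the systems converge with direction $p$.

For general $p\in\Delta$, choose strictly positive vectors $p^k\to p$, and recall that
$(X^{p^k},L^{p^k})\To(X^p,L^p)$. In the $n$th system, use the construction for $p^{k(n)}$. Weak
convergence is metrizable, so if $k(n)\to\infty$ slowly enough, then \eqref{clt} holds and the
systems converge with direction $p$. Finally, using two different directions for even and odd $n$
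gives arrivals for which $\hat X^n$ does not converge.
\end{proof}

\footnotesize

\begin{thebibliography}{99}

\bibitem{Asm}
S.~Asmussen. {\it Applied Probability and Queues}, 2nd ed. Springer, New York, 2003.

\bibitem{AS1}
R.~Atar and S.~Saha. An $\eps$-Nash equilibrium with high probability for strategic customers in
heavy traffic. arXiv:1505.01328, 2015.

\bibitem{AS2}
R.~Atar and S.~Saha. A note on non-existence of diffusion limits for serve-the-longest-queue when
the buffers are equal in size. {\it Electron. Commun. Probab.} 21, no.~2, 1--10, 2016.

\bibitem{BF}
F.~Baccelli and S.~Foss. On the saturation rule for the stability of queues.
{\it J. Appl. Probab.} 32, 494--507, 1995.

\bibitem{CT}
M.~G. Crandall and L.~Tartar. Some relations between nonexpansive and order preserving mappings.
{\it Proc. Amer. Math. Soc.} 78, 385--390, 1980.

\bibitem{DM}
D.~J. Daley and M.~Miyazawa. A martingale view of Blackwell's renewal theorem and its extensions
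to a general counting process. arXiv:1712.06278, 2017.

\bibitem{Dur}
A.~J. Dur\'an. The Stieltjes moments problem for rapidly decreasing functions.
{\it Proc. Amer. Math. Soc.} 107, 731--741, 1989.

\bibitem{FS}
G.~J. Foschini and J.~Salz. A basic dynamic routing problem and diffusion.
{\it IEEE Trans. Commun.} 26, 320--327, 1978.

\bibitem{GW}
I.~Gurvich and W.~Whitt. Queue-and-idleness-ratio controls in many-server service systems.
{\it Math. Oper. Res.} 34, 363--396, 2009.

\bibitem{HW}
S.~Halfin and W.~Whitt. Heavy-traffic limits for queues with many exponential servers.
{\it Oper. Res.} 29, 567--588, 1981.

\bibitem{Nash}
J.~Nash. Non-cooperative games. {\it Ann. of Math.} 54, 286--295, 1951.

\bibitem{SCT}
P.~D. Sparaggis, C.~G. Cassandras and D.~Towsley. On the duality between routing and scheduling
systems with finite buffer space. {\it IEEE Trans. Automat. Control} 38, 1440--1446, 1993.

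\end{thebibliography}

\end{document}
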